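# Asymptotic Optimality of Full Cross-Validation in Regression with Convex Constraints or Penalties

Claude

*Autonomous unpublished manuscript*

**Summary.** Full cross-validation was designed for nonlinear regression, but its asymptotic optimality has been established only for linear models. We prove that it is asymptotically optimal for least squares with arbitrary convex constraints or penalties, and that the same holds for leave-one-out cross-validation. The design is fixed, no candidate has to be correct, and the errors may be non-normal with unknown, unequal variances. For a bounded number of candidates in dimension $p$, both procedures are optimal whenever the best total risk is of larger order than $p^{1/3}$, and this threshold is exact. For the lasso and related estimators a logarithmic threshold suffices. Entire regularization paths are covered under slightly stronger growth conditions. We also show that both procedures can fail for lattice errors, for nonconvex candidates, and under the leverage condition of the linear theory.

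**AMS subject classifications:** Primary 62J02; secondary 62J07, 62G08.

**Key words:** Model selection, full cross-validation, asymptotic optimality, convex penalty, degrees of freedom.

## 1 Introduction

Consider responses at fixed design points,

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with independent centred errors, and put $\mu=(f(x_1),\dots,f(x_n))^T$. All objects may depend on $n$.

A *convex model* $m$ consists of a linear subspace $V_m\subseteq\mathbb R^n$, usually spanned by some regressors, and a proper lower semicontinuous convex function $J_m:V_m\to(-\infty,\infty]$. Its fit is

$$\hat\mu_m=(\hat y_1(m),\dots,\hat y_n(m))^T=\arg\min_{u\in V_m}\{\|y-u\|^2+2J_m(u)\}. \tag{1.2}$$

The choice $J_m=0$ gives a linear model. Other choices give the lasso, the group lasso, nuclear norm and total variation penalties, shape-restricted splines, and least squares over any closed convex set. We write $|m|=\dim V_m$ and denote the orthogonal projection onto $V_m$ by $P_m=((p_{ij}(m)))$.

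For a list $M_n$ of candidates, the loss, the risk and their minima are

$$L_n(m)=\tfrac1n\|\hat\mu_m-\mu\|^2,\quad R_n(m)=EL_n(m),\quad l_n=\min_{m\in M_n}L_n(m),\quad r_n=\min_{m\in M_n}R_n(m).$$

We study the selection of $m$ by minimizing either of the criteria

$$CV(m)=\frac1n\sum_{i=1}^n[y_i-\hat y_{-i}(m)]^2,\qquad FCV(m)=\frac1n\sum_{i=1}^n[y_i-\tilde y_i(m)]^2. \tag{1.3}$$

In cross-validation (Stone, 1974), $\hat y_{-i}(m)$ is the prediction at $x_i$ after the $i$-th square has been removed from (1.2). In full cross-validation (Droge, 1996; Bunke, Droge and Polzehl, 1999), $\tilde y_i(m)$ is the prediction at $x_i$ after $y_i$ has been replaced by $\hat y_i(m)$. Neither criterion needs a variance estimate.

Full cross-validation was proposed to avoid difficulties of cross-validation in nonlinear regression. Its optimality theory, however, concerns linear fits. Droge (1999; 2003, Theorem 3.7) proved that both criteria are asymptotically optimal among linear models if the errors have a common variance and $4q$ moments, the largest leverage tends to zero, and the condition of Li (1987) holds:

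$$\sum_{m\in M_n}[nR_n(m)]^{-q}\to0. \tag{1.4}$$

That proof writes the criteria as quadratic forms. For (1.2) no such representation exists. The Jacobian of the fit may be discontinuous and may differ among the $n$ refits. Moreover, the degrees of freedom may be far larger than $nR_n(m)$.

Section 2 proves an optimality theorem for all convex models and examines the necessity of its conditions. Section 3 turns it into conditions on the risk alone and treats regularization paths. Section 4 compares the results with earlier work. The proofs are in the appendix.

## 2 Asymptotic properties of the two criteria

### 2.1 Notions and preliminary results

Following Droge (2003), a procedure $\hat m$ is *asymptotically $l_n$-optimal* if $L_n(\hat m)/l_n\to1$ in probability, and *asymptotically $r_n$-optimal* if $R_n(\hat m)/r_n\to1$ in probability. We call it *asymptotically optimal* if both hold. Put

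$$c_n(m)=\max_i p_{ii}(m),\qquad c_n=\sup_{m\in M_n}c_n(m),\qquad p_n=\max\{1,\sup_{m\in M_n}|m|\}.$$

The errors are assumed to satisfy the following smoothness condition.

**(E)** We have $\varepsilon_i=T_i(Z_i)$ and $E\varepsilon_i=0$, where the $Z_i$ are independent standard normal variables. For some constant $K\ge1$, each $T_i'$ is $K$-Lipschitz and satisfies $K^{-1}\le T_i'\le K$.

The functions $T_i$ are unknown and may vary with $i$. Heteroscedastic, skewed and multimodal errors are thus allowed. A remark in Subsection 3.2 admits exponential tails.

The map $y\mapsto\hat\mu_m$ is the proximal map $\operatorname{prox}_{J_m}$. Every proximal map is 1-Lipschitz and is the gradient of a convex function (Moreau, 1965). Hence, almost everywhere, its Jacobian is symmetric with eigenvalues in $[0,1]$. The trace of the Jacobian,

$$df(m)=\sum_{i=1}^n\partial\hat y_i(m)/\partial y_i\in[0,|m|],$$

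is the random number of degrees of freedom.

The following lemma replaces the hat matrix formulas of the linear theory. It says that changing one response acts like a small shift of all the others.

**Lemma 2.1** *Let $m$ be a convex model with $c_n(m)<1$, and write $h_i(y)=\hat y_{-i}(m)$. Define $a_i\in\mathbb R^n$ by $a_{ii}=0$ and $a_{ij}=p_{ij}(m)/(1-p_{ii}(m))$ for $j\ne i$.*

*(i) The function $h_i$ is Lipschitz, does not depend on $y_i$, and satisfies almost everywhere*

$$\|\nabla h_i\|^2\le a_i^T\nabla h_i\le\|a_i\|^2=\frac{p_{ii}(m)}{1-p_{ii}(m)}. \tag{2.1}$$

*(ii) If $y_i$ is replaced by $\tau$, the resulting prediction at $x_i$ is the unique solution $v$ of*

$$v=h_i(y+(\tau-v)a_i). \tag{2.2}$$

*In particular, $v=\tau$ if and only if $\tau=\hat y_{-i}(m)$.*

*(iii) The numbers $\hat y_{-i}(m),\tilde y_i(m),\hat y_i(m),y_i$ form a monotone sequence. Hence $FCV(m)\le CV(m)$.*

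### 2.2 A stochastic expansion

From now on $C_n$ stands for either $CV$ or $FCV$. Define the centred variable

$$\xi_n(m)=\sum_{i=1}^n\varepsilon_i[\hat y_{-i}(m)-\mu_i].$$

The main result is a finite-sample expansion whose constants do not depend on the regression function, the design, the dimension or the penalty.

**Theorem 2.1** *Assume (E), and let $q\in\mathbb N$ and $n\ge2$. There is a constant $C$, depending only on $q$ and $K$ and at most polynomially on $K$, with the following property. For every convex model $m$ with*

$$\eta:=[c_n(m)\ln^2n]^{1/4}\le1/C,$$

*there is a random variable $W\ge0$ such that*

$$\big|nC_n(m)-\|\varepsilon\|^2-nL_n(m)+2\xi_n(m)\big|\le C\eta\,[nL_n(m)+W] \tag{2.3}$$

*almost surely, and*

$$E|\xi_n(m)|^{2q}+EW^{2q}\le C\,E[1+nR_n(m)+df(m)]^q. \tag{2.4}$$

A direct use of the leverage bound would leave a remainder of order $c_n(m)\,df(m)$, which can exceed the loss. The proof avoids this by exploiting the monotonicity of $h_i$ in the direction $a_i$. A shift in this direction barely changes the distribution of the data, so a monotone function cannot increase much along it.

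### 2.3 Asymptotic optimality

**Theorem 2.2** *Let $M_n$ be a finite list of convex models. Assume (E),*

$$c_n\ln^2n\to0, \tag{2.5}$$

*and, for some $q\in\mathbb N$,*

$$\sum_{m\in M_n}\frac{E[1+nR_n(m)+df(m)]^q}{[nR_n(m)]^{2q}}\to0. \tag{2.6}$$

*Then*

$$\sup_{m\in M_n}\left\{\left|\frac{C_n(m)-n^{-1}\|\varepsilon\|^2}{R_n(m)}-1\right|+\left|\frac{L_n(m)}{R_n(m)}-1\right|\right\}\xrightarrow{P}0. \tag{2.7}$$

*Consequently, the minimum-CV and minimum-FCV procedures are asymptotically optimal.*

For linear models $df(m)=|m|\le K^2nR_n(m)$, so (2.6) is equivalent to (1.4). For a bounded number of arbitrary convex models, Section 3 shows that (2.6) follows from $nr_n/p_n^{1/3}\to\infty$.

### 2.4 Necessity of the conditions in case of orthogonal regressors

The next theorem gives a counterexample for each hypothesis. The standard normal distribution function is denoted by $\Phi$.

**Theorem 2.3** *In each of the following cases there is a list of two models of dimension $p_n\to\infty$ such that, for $\mu=0$, the minimizer $\hat m$ of either criterion behaves as stated. In (ii) and (iii), $n$ runs through a suitable subsequence.*

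*(i) (Risk threshold) Let the errors be standard normal and $p_n=o(n/\ln^2n)$. Let $v_n\to\infty$ with $v_n=O(p_n^{1/3})$. The models are convex, (2.5) holds, $nr_n\sim v_n$, and*

$$P\{L_n(\hat m)>3l_n\}=\Phi\left(-\frac32\Big(\frac{\pi v_n^3}{2p_n}\Big)^{1/4}\right)+o(1).$$

*(ii) (Leverage) The errors are standard normal, the models are convex, (2.6) holds and $c_n\sim1/\ln n$. Yet $L_n(\hat m)/l_n\to5/4$ in probability.*

*(iii) (Smoothness of the errors) The errors take the values $\pm1$ with equal probability. The models are convex, (2.5) and (2.6) hold, and $nr_n\sim p_n/4$. Yet, for an absolute constant $\alpha>0$,*

$$P\{L_n(\hat m)>(1+\alpha)l_n\}\to1/2.$$

*(iv) (Convexity) The errors are standard normal, (2.5) holds, and $nr_n$ is of order $p_n$. The models are finite subsets of one linear space, fitted by least squares. Yet $L_n(\hat m)/l_n\to4$ in probability.*

Part (i) shows that the threshold $p_n^{1/3}$ is exact throughout the range of dimensions permitted by (2.5). None of the failures (i)–(iii) can occur for two linear models, by Theorem 3.7 of Droge (2003).

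## 3 Application to some classes of estimators

### 3.1 Bounds for the degrees of freedom

Call a convex model *sparse* if its elements are $u=G\beta$, with $G$ of full column rank, and its penalty is $\sum_jJ_j(\beta_j)$. Here each $J_j$ is either $\lambda_j|\beta_j|$ with $\lambda_j\ge0$, or the constraint $\beta_j\ge0$.

This class contains the lasso and nonnegative least squares. After a change of basis it also contains monotone or convex linear splines, and one-dimensional trend filtering on a grid. The name describes the estimator only. Nothing is assumed about $\mu$ or about the conditioning of $G$.

**Proposition 3.1** *Assume (E) and put $R=1+nR_n(m)$. With $C$ of the kind described in Theorem 2.1,*

$$[E\,df(m)^q]^{1/q}\le\begin{cases}C\,(R+\sqrt{|m|R})&\text{for every convex model},\\ C\,R\ln n&\text{for every sparse model}.\end{cases}$$

### 3.2 Optimality for lists and regularization paths

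**Corollary 3.1** *Assume (E) and (2.5). Then (2.7) holds, and both procedures are asymptotically optimal, in each of the following cases.*

*(i) The size of $M_n$ is bounded and $nr_n/p_n^{1/3}\to\infty$. For sparse models, $nr_n/\ln n\to\infty$ suffices.*

*(ii) The size of $M_n$ is at most polynomial in $n$, and $nr_n\ge n^\epsilon p_n^{1/3}$ for some $\epsilon>0$. For sparse models, $nr_n\ge n^\epsilon$ suffices.*

**Corollary 3.2** *Take at most polynomially many convex models $(V,J)$ with $J\ge0=J(0)$. Let $M_n$ consist of all models $(V,\lambda J)$ with $\lambda\in[e^{-n},e^n]$. Assume (E), (2.5), the risk condition of Corollary 3.1 (ii), and that $\|\mu\|$ grows at most polynomially. Then both procedures are asymptotically optimal over $M_n$.*

For example, suppose that the best total risk on the lasso path is at least a small power of $n$. Then, for any design satisfying (2.5), the lasso tuned by either criterion asymptotically attains the smallest loss on the path.

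**Remark.** Suppose that in (E) the quantities $T_i'(z)$, $1/T_i'(z)$ and $|T_i''(z)|$ are bounded only by $K(1+|z|)^K$. This admits Laplace and logistic errors. The optimality statements of Corollaries 3.1 (ii) and 3.2 remain true if $c_n\le n^{-\epsilon}$.

To see this, continue $T_i$ linearly outside $[-\ln n,\ln n]$. The new error vector $\varepsilon^*$ equals $\varepsilon$ with probability tending to one, and $E\|\varepsilon^*-\varepsilon\|^2\to0$. After its mean has been moved into $\mu$, it satisfies (E) with $K$ a power of $\ln n$. The powers of $n$ in the assumptions absorb the resulting constants. Since the fits are 1-Lipschitz, $\sqrt{nL_n(m)}$ changes by $o_P(1)$ and $\sqrt{nR_n(m)}$ by $o(1)$, uniformly in $m$. □

## 4 Some related work

The optimality theory for linear estimators goes back to Shibata (1981) and Li (1987). Andrews (1991) extended it to heteroscedastic errors, and Droge (1999, 2003) to full cross-validation. These results allow more general errors than (E) and need no logarithm in the leverage condition. Theorem 2.3 shows that neither feature carries over to all convex models. The last assertion of Lemma 2.1 (ii) is the leave-one-out lemma of Craven and Wahba (1979).

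For the lasso, Homrighausen and McDonald (2014) proved risk consistency of leave-one-out cross-validation. Chetverikov, Liao and Chernozhukov (2021) obtained nearly optimal rates for multifold cross-validation. Chaudhuri and Chatterjee (2023) gave rate results for a version of multifold cross-validation with several nonlinear estimators under a fixed design. These results do not assert that the ratio to the best full-sample loss tends to one.

Sharper statements are available for random designs with dimension proportional to the sample size; see Rahnama Rad and Maleki (2020) and Miolane and Montanari (2021). Bellec (2026) treats approximate leave-one-out cross-validation with general convex penalties. In the proportional regime the risk typically stays bounded away from zero, so an additive error $o_P(1)$ is enough. In (2.7) the error is negligible relative to a risk that may vanish almost as fast as $1/n$.

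The closest work in method is Bellec and Zhang (2021). For normal errors with known variance, they compute the mean squared error of the unbiased risk estimate of Stein (1981). They bound it by the risk and the degrees of freedom for convex regularized fits, and they study selection by this estimate and its limitations. The right side of (2.4) is modelled on their bound. They also use Stein's identity to bound the size of the lasso model, as we do in Proposition 3.1. Oliveira, Lei and Tibshirani (2021) estimate the risk of arbitrary fits under known normal noise, at an inflated noise level. By contrast, the criteria (1.3) use no knowledge of the error distributions.

Our probabilistic tool is the inequality of Meyer (1984). The construction in Lemma A.1 (ii) is the usual one from Stein's method; see Nourdin and Peccati (2009). Theorem 2.3 (iv) is a simple instance of the instability described by Breiman (1996).

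Two questions remain open. The required power of the logarithm in (2.5) is located only between one and two. Also, (2.5) concerns the whole space $V_m$, so models with more regressors than observations are not covered.

## Appendix: Proofs

We suppress $m$ where possible. In this appendix $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_r$ the $L^r$ norm of a random variable. The letter $C$ denotes constants that depend only on $q$ and $K$, at most polynomially on $K$. Put

$$c=c_n(m),\quad g=\hat\mu-\mu,\quad t_i=\hat y_{-i}-\mu_i,\quad d=g-t,\quad e=y-\hat\mu,\quad \ell=|g|^2.$$

Random vectors are regarded as functions of $\varepsilon$, and relations between derivatives hold almost everywhere. Since $\sqrt\ell$ is a $K$-Lipschitz function of $Z$, Gaussian concentration gives

$$\|\ell-E\ell\|_{2q}\le C\sqrt{1+E\ell}. \tag{A1}$$

**Proof of Lemma 2.1.** From $P^2=P$ we obtain the value of $|a_i|^2$, and $u_i=a_i^Tu$ for $u\in V$. Let $u^{(i)}$ be $u$ with its $i$-th coordinate set to zero. The map $u\mapsto u^{(i)}$ is injective on $V$. Therefore $J^{(i)}(u^{(i)})=J(u)$, extended by $+\infty$, is a proper lower semicontinuous convex function, and

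$$h_i(y)=a_i^T\operatorname{prox}_{J^{(i)}}(y). \tag{A2}$$

Thus $\nabla h_i=Qa_i$, where $Q$ is symmetric with $Q^2\preceq Q\preceq I$. This proves (i).

Let $\hat u$ be the fit after $y_i$ has been replaced by $\tau$, and put $\theta=\tau-\hat u_i$. The first-order condition at $\hat u$ is unchanged if $(\tau-u_i)^2$ is replaced by $-2\theta u_i=-2\theta a_i^Tu^{(i)}$. Completing the square gives $\hat u^{(i)}=\operatorname{prox}_{J^{(i)}}(y+\theta a_i)$, and hence (2.2). By (i), the function

$$\phi_i(\theta)=h_i(y+\theta a_i)-\mu_i$$

is nondecreasing, so the solution of (2.2) is unique.

Finally, put $\theta_i=\hat y_i-\tilde y_i$ and $\kappa_i=\tilde y_i-\hat y_{-i}$. Taking $\tau=y_i$ and $\tau=\hat y_i$ in (2.2) yields

$$d_i=\phi_i(e_i)-\phi_i(0),\qquad \kappa_i=\phi_i(\theta_i)-\phi_i(0),\qquad \theta_i+\kappa_i=d_i. \tag{A3}$$

Hence $e_i,d_i,\theta_i,\kappa_i$ are all nonnegative or all nonpositive, which proves (iii). □

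We use Meyer's inequality in the following form (Nualart, 2006, Proposition 1.5.4). Let $u:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, with $u$ and $\nabla u$ of polynomial growth, and put $\delta(u)=Z^Tu(Z)-\operatorname{div}u(Z)$. For $r>1$ there is a constant $C_r$, independent of $n$, such that

$$\|\delta(u)\|_r\le C_r\big(\|\,|u(Z)|\,\|_r+\|\,|\nabla u(Z)|\,\|_r\big). \tag{A4}$$

Define the scores and their projection by

$$s_j=\frac{Z_j}{T_j'(Z_j)}+\frac{T_j''(Z_j)}{T_j'(Z_j)^2},\qquad \zeta=Ps.$$

The $s_j$ are independent, are centred by Gaussian integration by parts, and satisfy $|s_j|\le K|Z_j|+K^3$. Hence $\zeta_i$ is sub-Gaussian with scale $C\sqrt{p_{ii}}$. For a Lipschitz vector field $X=X(\varepsilon)$, put

$$[X]=\|\,|X|\,\|_{2q}+\|\,|\nabla X|\,\|_{2q},\qquad \Delta(X)=\operatorname{div}(PX)-\zeta^TX.$$

**Lemma A.1** *(i) We have $\|\Delta(X)\|_{2q}\le C[X]$.*

*(ii) If $X_i$ does not depend on $\varepsilon_i$, for each $i$, then $\|\varepsilon^TX\|_{2q}\le C[X]$.*

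**Proof.** (i) Take $u_j=(PX)_j/T_j'(Z_j)$. Then $\delta(u)=-\Delta(X)$, $|u|\le K|X|$ and $|\nabla_Zu|\le K^2|\nabla X|+K^3|X|$. Apply (A4).

(ii) Let

$$b_i(z)=\int_0^1E\,T_i'\big(\tau z+\sqrt{1-\tau^2}\,Z_i\big)\,d\tau.$$

By Mehler's formula and $ET_i(Z_i)=0$, this function solves $zb_i(z)-b_i'(z)=T_i(z)$. Also $|b_i|,|b_i'|\le K$. For $u_i=b_i(Z_i)X_i$ we have $\delta(u)=\varepsilon^TX$, and (A4) applies again. □

**Proof of Theorem 2.1.** We may assume $c>0$. Take $B=C_0\sqrt{\ln n}\ge1$, with $C_0$ so large that the event $A=\{\max_i|\zeta_i|\le B\sqrt c\}$ satisfies $P(A^c)\le n^{-2q}$, and

$$\Big\|\sum_i\varepsilon_i^2\,1(|\varepsilon_i|>B/2)\Big\|_{2q}\le1.$$

Both are possible by sub-Gaussianity. Put $\gamma=B^2\sqrt c=C_0^2\eta^2$ and $b=2cB$. By the hypothesis on $\eta$ we may assume $\gamma\le10^{-4}$. Then

$$c\le\gamma,\qquad b^2\le Bb\le\gamma,\qquad 0\le\phi_i'\le2c.$$

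For a vector field $X$, write $\dot X_i=a_i^T\nabla X_i$ and $H(X)=\sum_i\dot X_i$. If each $X_i$ is free of $\varepsilon_i$, then

$$\sum_i(1-p_{ii})\dot X_i=\operatorname{div}(PX)=\zeta^TX+\Delta(X). \tag{A5}$$

*Step 1: Auxiliary fields.* Let $\nu$ be the distribution with density $(2B)^{-1}e^{-|\theta|/B}$, and define

$$\bar t_i=\int\phi_i\,d\nu,\qquad w_i=B\int\phi_i'\,d\nu=\int\operatorname{sgn}(\theta)\phi_i(\theta)\,d\nu(\theta).$$

Integration by parts gives $\bar t_i-t_i=B\int\operatorname{sgn}(\theta)\phi_i'(\theta)\,d\nu=B\dot w_i$. Since $0\le\phi_i'\le2c$,

$$0\le w_i\le b,\quad \dot{\bar t}_i=\frac{w_i}B,\quad |\dot w_i|\le\frac{w_i}B,\quad |\bar t_i-t_i|\le w_i,\quad \phi_i(B)-\phi_i(-B)\le6w_i. \tag{A6}$$

Jensen's inequality and (2.1) also give

$$|\nabla\bar t_i|^2\le w_i/B,\qquad|\nabla w_i|^2\le w_i/B.$$

For $u\in[-1,1]$ put $\chi_i^u=\phi_i(6uw_i)$, so that $\chi^0=t$. The map $y\mapsto6uw_ia_i$ has Lipschitz constant at most $12c\le1/2$. Adding the identity therefore gives a bi-Lipschitz map, so the chain rule applies almost everywhere. It yields

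$$\dot\chi_i^u=\phi_i'(6uw_i)(1+6u\dot w_i)\ge\tfrac12\phi_i'(6uw_i),\qquad |\nabla\chi_i^u|^2\le3\phi_i'(6uw_i). \tag{A7}$$

Let $\mathcal X$ consist of $\bar t$ and all the fields $\chi^u$. Since $6w_i\le B$, every $X\in\mathcal X$ satisfies

$$|X_i-t_i|\le6w_i,\qquad |\nabla X_i|^2\le6\dot X_i,\qquad 0\le\dot X_i\le1. \tag{A8}$$

Moreover, $X_i$ and $w_i$ are free of $\varepsilon_i$. Define the finite numbers

$$\rho=(1+E\ell+\|df\|_q)^{1/2},\qquad \Lambda=\rho+\|\,|t|\,\|_{2q}+\|\,|w|\,\|_{2q}+\sup_{X\in\mathcal X}\|H(X)\|_q^{1/2}.$$

Using (A1), (A8), $|\nabla w|^2\le H(\bar t)$ and $|\nabla g|^2\le df$, we obtain

$$[X]\le C\Lambda\qquad\text{for }X\in\mathcal X\cup\{w,g\}. \tag{A9}$$

Below, $W$ denotes nonnegative random variables, changing from line to line, with $\|W\|_{2q}\le C\Lambda$. In particular, $n1_{A^c}$ is of this kind.

*Step 2: Deleted and ordinary predictions are close.* If $|e_i|>B$, then $|e_i|\le2|g_i|+2|\varepsilon_i|1(|\varepsilon_i|>B/2)$. Thus

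$$U:=\sum_ie_i^2\,1(|e_i|>B)\le8\ell+W.$$

By (A3) and (A6),

$$|d_i|\le\begin{cases}6w_i&\text{if }|e_i|\le B,\\2c|e_i|&\text{otherwise},\end{cases}\qquad\text{so}\qquad |d|^2\le36|w|^2+4c^2U. \tag{A10}$$

Let $\psi(x)=\int_0^x\min(|v|,b)\,dv$ and

$$F_i=\psi(\bar t_i+w_i/2)+\psi(\bar t_i-w_i/2).$$

By (A6), both arguments have derivative at least $w_i/(2B)$ along $a_i$. One of them has absolute value at least $w_i/2$. Consequently,

$$\dot F_i\ge\frac{w_i^2}{4B},\qquad |F_i|\le2t_i^2+3w_i^2,\qquad [F]\le Cb\Lambda.$$

On $A$, identity (A5) and Lemma A.1 give

$$|w|^2\le8B[\zeta^TF+\Delta(F)]\le8\gamma(2|t|^2+3|w|^2)+\gamma W.$$

On $A^c$ we have $|w|^2\le nb^2\le\gamma n$, so the final bound holds there as well. Now insert $|t|^2\le2\ell+72|w|^2+8c^2U$. The resulting coefficient of $|w|^2$ on the right is $1176\gamma<1/2$. Therefore

$$|w|^2+|d|^2\le\gamma(C\ell+W). \tag{A11}$$

*Step 3: Bounding $\Lambda$.* Let $X\in\mathcal X$. Since $\operatorname{div}(Pg)=df$, identity (A5) gives

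$$\tfrac12H(X)\le df+\zeta^T(X-g)+\Delta(X-g).$$

By (A8) and (A10),

$$|X_i-g_i|\le12w_i+2cB^{-1}e_i^2\,1(|e_i|>B).$$

Since $\sum_iw_i=BH(\bar t)$, it follows that $\zeta^T(X-g)\le12\gamma H(\bar t)+U$ on $A$. On $A^c$ use $H(X)\le n$. Altogether,

$$H(X)\le2\,df+24\gamma H(\bar t)+C\ell+W.$$

Apply this first to $X=\bar t$ and absorb the second term. It then follows, uniformly in $X\in\mathcal X$, that $\|H(X)\|_q\le C\rho^2+C\Lambda$. By (A1) and (A11), the same bound holds for $\|\,|t|^2\|_q$ and $\|\,|w|^2\|_q$. Hence $\Lambda^2\le C\rho^2+C\Lambda$, and so

$$\Lambda\le C\rho. \tag{A12}$$

Lemma A.1 (ii), applied to $t$, now gives $\|\xi_n\|_{2q}\le C\rho$. As $\rho^{2q}\le C\,E[1+E\ell+df]^q$, this proves (2.4) for $\xi_n$ and for every variable of the kind $W$.

*Step 4: Cross-validation.* We have $nCV=|\varepsilon|^2-2\xi_n+|t|^2$. By (A11),

$$\big||t|^2-\ell\big|\le2\sqrt\ell\,|d|+|d|^2\le\sqrt\gamma\,\ell+2\gamma^{-1/2}|d|^2\le\sqrt\gamma\,(C\ell+W).$$

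This is (2.3) for $CV$.

*Step 5: Full cross-validation.* By (A3), $|\kappa_i|$ and $|\theta_i|$ are at most $|d_i|$, and

$$0\le n(CV-FCV)=\sum_i\kappa_i(2e_i+2d_i-\kappa_i)\le2\sum_i|\kappa_ie_i|+2|d|^2. \tag{A13}$$

The indices with $|e_i|>B$ contribute at most $2cU$ to $\sum_i|\kappa_ie_i|$. For the other indices $|\theta_i|\le6w_i$, and (A7) gives

$$|\kappa_ie_i|\le B[\phi_i(6w_i)-\phi_i(-6w_i)]\le12B\int_{-1}^1w_i\dot\chi_i^u\,du. \tag{A14}$$

Fix $u$ and put $N_i=w_i(\chi_i^u-\bar t_i)$. By (A6), (A8) and (A9),

$$|N_i|\le7w_i^2,\qquad [N]\le Cb\Lambda,\qquad w_i\dot\chi_i^u\le\dot N_i+8w_i^2/B.$$

Multiply the last inequality by $1-p_{ii}\in[1/2,1]$, sum over $i$, and apply (A5). On $A$ this gives

$$B\sum_iw_i\dot\chi_i^u\le(14\gamma+16)|w|^2+2B|\Delta(N)|\le\gamma(C\ell+W).$$

On $A^c$ the left side is at most $Bbn\le\gamma n$. These bounds are uniform in $u$. Integrating and using Minkowski's inequality, we conclude from (A11), (A13) and (A14) that

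$$0\le n(CV-FCV)\le\gamma(C\ell+W).$$

Together with Step 4, this completes the proof. □

**Proof of Theorem 2.2.** By (2.4), (A1), (2.6), Markov's inequality and a union bound,

$$\sup_{m\in M_n}\frac{|\xi_n(m)|+W(m)+n|L_n(m)-R_n(m)|}{nR_n(m)}\xrightarrow{P}0.$$

Now (2.3) and (2.5) give (2.7). If the supremum in (2.7) is at most $\epsilon<1$, then

$$\frac{R_n(\hat m)}{r_n}\le\frac{1+\epsilon}{1-\epsilon},\qquad \frac{L_n(\hat m)}{l_n}\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2.$$

Both optimality statements follow. □

**Proof of Theorem 2.3.** Write $p=p_n$. In (i) and (iv), let $G$ consist of $p$ columns of the orthonormal discrete cosine matrix. Then $|G_{ij}|\le\sqrt{2/n}$, $c_n\le2p/n$, and $z=G^T\varepsilon$ is standard normal.

In (ii) and (iii), take $p$ groups of $k$ observations, and let $V$ consist of the vectors that are constant on each group. Then $c_n=1/k$. Denote the group levels by $\beta_j$ and the group sums of the responses by $S_j$.

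*(i)* Put $a=\sqrt{v_n/p}$. Then $a\to0$, $pa\to\infty$ and $v_n=O(\sqrt{pa})$. The two models constrain $u=G\beta$ by $\max_j|\beta_j|\le a$ and by $\max_j|\beta_j|\le2a$.

Let $\operatorname{cl}_a$ denote truncation to $[-a,a]$. The first fit has coefficients $\operatorname{cl}_a(z_j)$. The total losses and risks of the two models are therefore asymptotic to $v_n$ and $4v_n$. In both models $E\,df=O(pa)$.

We claim that

$$\xi_n=\delta(g)+o_P(\sqrt{pa}) \tag{A15}$$

in each model. It is enough to treat the first. Since $\xi_n=\delta(t)$, by (A4) it suffices to show $E|d|^2+E|\nabla d|^2=o(pa)$. For the first term this follows from (A11) and (A12) with $q=1$.

For the second term put $e_i^*=\varepsilon_i-t_i$. Lemma 2.1 (ii) gives

$$t_i=\sum_jG_{ij}\operatorname{cl}_a(z_j-e_i^*G_{ij}).$$

Let $I_j=1(|z_j|<a)$ and $I_{ij}=1(|z_j-e_i^*G_{ij}|<a)$. Differentiation yields

$$\nabla d_i=\sum_jG_{ij}(I_j-I_{ij})G_{\cdot j}+\Big(\sum_jG_{ij}^2I_{ij}\Big)\nabla e_i^*.$$

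Since $|\nabla e_i^*|^2\le2$, it follows that

$$|\nabla d_i|^2\le\frac4n\sum_j|I_j-I_{ij}|+\frac{8c_n}n\sum_jI_{ij}.$$

We have $|t_i|\le ap\sqrt{2/n}$. Hence, with probability at least $1-2/n$,

$$|e_i^*G_{ij}|\le2\sqrt{\ln n/n}+2ap/n=o(a).$$

Thus $P(I_j\ne I_{ij})=o(a)$ and $EI_{ij}=O(a)$, uniformly in $i$ and $j$. This proves (A15).

The difference of $\delta(g)$ between the second and first models is

$$\sum_j\big\{z_j[\operatorname{cl}_{2a}(z_j)-\operatorname{cl}_a(z_j)]-1(a\le|z_j|<2a)\big\}.$$

It has mean zero. Its first part has variance at most $pa^2$, and its second part is binomial with variance asymptotic to $\sqrt{2/\pi}\,pa$. By Theorem 2.1,

$$\frac{n[C_n(2)-C_n(1)]-3v_n}{2(2/\pi)^{1/4}\sqrt{pa}}$$

is therefore asymptotically standard normal. The assertion follows because $v_n/\sqrt{pa}=(v_n^3/p)^{1/4}$.

*(ii)* Let $k=\lceil\ln p\rceil$. The first model has penalty $k\sum_j|\beta_j|$, so that $\hat\beta_j=\operatorname{sgn}(S_j)(|S_j|-k)_+/k$. With $\varphi=\Phi'$, we have

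$$D(x):=E(|Z_1|-x)_+^2\sim4\varphi(x)/x^3\qquad(x\to\infty).$$

The total risk is thus $R=pD(\sqrt k)=p^{1/2+o(1)}$. For $i$ in group $j$, we have $|t_i|=(|S_j-\varepsilon_i|-k)_+/(k-1)$. Therefore

$$E[nCV-|\varepsilon|^2]=\frac{pk}{k-1}D\Big(\frac{k}{\sqrt{k-1}}\Big)\sim \exp(-1/2)\,R.$$

The groups contribute independently, each with variance at most $Ck^2E(t_i^2+t_i^4)=p^{-1/2+o(1)}$. By Chebyshev's inequality and Lemma 2.1 (iii),

$$nFCV(1)\le nCV(1)=|\varepsilon|^2+[\exp(-1/2)+o_P(1)]R.$$

The second model is the ridge fit $\hat\beta=\lambda S/k$, with $\lambda^2p=4R/5$. Its total risk is $4R/5$, and $t_i=\lambda(S_j-\varepsilon_i)/(k-\lambda)$. The same variance argument gives

$$nCV(2)=|\varepsilon|^2+[4/5+o_P(1)]R.$$

The residuals in the two criteria are $e_i/(1-\lambda/k)$ and $e_i(1+\lambda/k)$. Hence $n[CV(2)-FCV(2)]=O_P(R/k)$.

Since $\exp(-1/2)<4/5$, both criteria select the first model with probability tending to one. The loss ratio follows from (A1), and (2.6) follows from Proposition 3.1.

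*(iii)* Let $k$ be even with $k/\ln^2n\to\infty$. If $\Psi$ is smooth and $0\preceq\nabla^2\Psi\preceq I/k$, then $J(\beta)=\Psi^*(\beta)-k|\beta|^2/2$ is convex, where $\Psi^*$ is the convex conjugate. The corresponding fit is $\hat\beta=\nabla\Psi(S)$.

Let $\omega$ be a smooth radial function with a fixed profile, equal to one on $|x|\le1/4$ and to zero on $|x|\ge1/2$. Let $\mathcal O$ be the set of points of $\mathbb Z^p$ with exactly one odd coordinate. For $x\in\mathcal O$, denote the index of that coordinate by $j(x)$, and put $\sigma(x)=(-1)^{(\sum_jx_j-1)/2}$. Define

$$\Psi_1(S)=\frac{|S|^2}{4k}+\frac\alpha k\sum_{x\in\mathcal O}\sigma(x)(S-x)_{j(x)}\,\omega(S-x),\qquad \Psi_2(S)=\frac{\lambda_2|S|^2}{2k},$$

where $\lambda_2^2=1/4+\alpha$. The summands in $\Psi_1$ are nonzero on disjoint balls, and their Hessians have operator norm bounded independently of $p$. For a small absolute constant $\alpha$, both functions therefore define convex models.

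Put $\lambda_1=1/2$, $\alpha_1=\alpha$ and $\alpha_2=0$. The observed vector $S$ has even coordinates, so the fits are $\lambda_mS/k$. Their total risks are $\lambda_m^2p$, and their total losses are $\lambda_m^2p+o_P(p)$. Since $df\le p$, condition (2.6) holds.

The sign $\varsigma=(-1)^{\sum_jS_j/2}$ is uniformly distributed on $\{-1,1\}$. Replace $y_i$, in group $j$, by a number $\tau$ with $|\tau|\le1/4$. The new vector of sums lies within distance $1/4$ of a point $x\in\mathcal O$ with $\sigma(x)=-\varsigma\varepsilon_i$. The prediction is therefore

$$[\lambda_m(S_j-\varepsilon_i+\tau)-\alpha_m\varsigma\varepsilon_i]/k.$$

By Hoeffding's inequality, $\max_j|S_j|\le k/8$ with probability tending to one. On this event the formula applies both to $\tau=\hat y_i$ and to its own fixed point, which is $\hat y_{-i}$. In both cases $|\tau|\le C(|S_j|+1)/k$. Expanding the squares and using $|S|^2/k=p+o_P(p)$, we obtain

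$$nC_n(m)=n+(\lambda_m^2+2\alpha_m\varsigma)p+o_P(p).$$

Up to an event of vanishing probability, the second model is selected exactly when $\varsigma=1$. Its loss is asymptotically $1+4\alpha$ times that of the first.

*(iv)* Let $p^2\ln n=o(n)$ and $\bar a=\sqrt{2/\pi}$. The models are $\{G\beta:\beta\in\{-a,a\}^p\}$ for $a=\bar a/2$ and $a=\bar a$. Their fits have coefficients $a\operatorname{sgn}(z_j)$ and total loss $pa^2$.

Changing $r$ signs increases the residual sum of squares by at least $4ar\min_j|z_j|$. It moves each fitted value by at most $2ar\sqrt{2/n}$. Deleting or substituting $y_i$ modifies the objective by a function of $u_i$ whose slope is $O_P(\sqrt{\ln n})$, uniformly in $i$ and over the model.

Since $1/\min_j|z_j|=O_P(p)$, with probability tending to one no refit changes any sign. Both criteria then reduce to the residual sum of squares, so

$$nC_n=|\varepsilon|^2+p(a^2-2a\bar a)+o_P(p).$$

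They select $a=\bar a$, whose loss is four times the smaller one. □

**Proof of Proposition 3.1.** We have $df=s^TPg+\Delta(g)$. Lemma A.1 (i) requires no leverage condition. Together with (A1) and $|\nabla g|^2\le df$, it gives

$$\|df\|_q\le\|s^TPg\|_q+C\big(\sqrt R+\|df\|_q^{1/2}\big). \tag{A16}$$

In general $|s^TPg|\le|\zeta|\sqrt\ell$, and

$$\|\,|\zeta|^2\|_q\le\sum_i\|\zeta_i\|_{2q}^2\le C\dim V.$$

Hölder's inequality and (A16) yield the first bound.

For a sparse model, the first-order conditions show that the set of $y$ producing a given sign pattern of $\hat\beta$ is convex. In its interior, the fit is the projection of $y$ onto the active columns plus a constant. Hence $df$ equals the number of active columns almost surely; for the lasso this is due to Zou, Hastie and Tibshirani (2007).

For a set $I$ of columns, let $Q_I$ be the projection onto the span of these columns and $P\mu$. The sub-Gaussian tail bound of Hsu, Kakade and Zhang (2012) gives

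$$P\{|Q_Is|^2>C(\#I+1+x)\}\le \exp(-x),\qquad x>0.$$

There are at most $n^r$ sets of size $r$. By a union bound, $\Gamma=\max_I|Q_Is|^2/(\#I+1)$ satisfies $\|\Gamma\|_{2q}\le C\ln n$. Since $Pg=\hat\mu-P\mu$,

$$|s^TPg|\le\sqrt{\Gamma(df+1)\ell}\le\tfrac12(df+1)+\tfrac12\Gamma\ell.$$

Inserting this into (A16) proves the second bound. □

**Proof of Corollary 3.1.** In every case $nr_n\to\infty$. By Proposition 3.1, each term of (2.6) is at most

$$C\big[(nr_n)^{-1}+p_n^{1/2}(nr_n)^{-3/2}\big]^q.$$

For sparse models it is at most $C[\ln n/(nr_n)]^q$. Apply Theorem 2.2, with $q=1$ in case (i) and with $q$ sufficiently large in case (ii). □

**Proof of Corollary 3.2.** Let $u=\operatorname{prox}_{\lambda J}(x)$. Since zero minimizes $J$, both $|u|$ and $|x-u|$ are at most $|x|$. The first-order condition gives

$$u=\operatorname{prox}_{\lambda'J}\big(u+(\lambda'/\lambda)(x-u)\big).$$

By the Lipschitz property,

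$$|\operatorname{prox}_{\lambda J}(x)-\operatorname{prox}_{\lambda'J}(x)|\le|\lambda'/\lambda-1|\,|x|.$$

Apply this to the ordinary fits, to the substituted fits and to (A2). When $\lambda$ is replaced by $\lambda'$, each of $nL_n$, $nCV$ and $nFCV$ changes by at most

$$Cn\,|\lambda'/\lambda-1|\,(|y|^2+|\mu|^2).$$

Hence there is a geometric grid in $[e^{-n},e^n]$, of polynomial size, such that rounding to the grid changes these three quantities by $o_P(1)$ and $nR_n$ by $o(1)$, uniformly over $M_n$. Corollary 3.1 (ii) gives (2.7) on the grid. Since $nr_n\to\infty$, (2.7) extends to all of $M_n$, and optimality follows as in Theorem 2.2. □
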